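# The minimal width of scenario lattices for linear processes with arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario lattice is a scenario tree in which equal subtrees are stored once. We study the smallest number $N(\varepsilon)$ of nodes per stage with which a process can be approximated, over every horizon, up to a quadratic nested distance of $\varepsilon$ per stage. The processes are linear, with square summable coefficients and independent, subgaussian innovations of finite differential entropy. They need not have a Markovian state of finite dimension. We bound $\log N(\varepsilon)$ from above and below by one explicit functional, which counts the principal components of forecast revisions on all time scales. Both bounds hold with factors arbitrarily close to one, after $\varepsilon$ is changed by a power of the logarithm of a memory length. The upper bound comes from an algorithm which writes the forecast in digits and updates the digits at different frequencies. As a consequence, $N(\varepsilon)$ is polynomial in $1/\varepsilon$ only for ARMA processes, and fractionally integrated noise of order $0<\alpha<1/2$ satisfies
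$$\log N(\varepsilon)\sim\frac{\log^3(1/\varepsilon)}{3\pi^2(1-2\alpha)}.$$

**Keywords** Scenario lattices · Nested distance · Long memory · Hankel matrices

**Mathematics Subject Classification** 90C15 · 60G10 · 94A34

## 1 Introduction

Numerical methods for multistage stochastic programs replace the data process by a finite model. Pflug and Pichler [14] generate scenario trees subject to a bound on the nested distance, and they ask how large a tree has to be to meet such a bound. The sizes known to suffice grow exponentially with the number $T$ of stages (cf. [15, Proposition 1.13], and He and Yuan [7] for continuous time). Indeed, a tree which branches at every node has at least $2^T$ leaves.

For long horizons one therefore stores equal subtrees only once. The result is a *scenario lattice*. Dynamic programming needs one value function per node, so the relevant size is the *width*, the number of nodes per stage.

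Lattices are customarily obtained in three steps:

(i) a state of finite dimension is chosen, which makes the process Markovian,

(ii) a grid is placed on the state space, and

(iii) the state is rounded to the grid at every stage

(cf. Bally et al. [2], Kirui et al. [8], Löhndorf and Shapiro [9] and Wozabal [18]). This does not tell how small a lattice can be. Moreover, many processes, among them those with long memory, have no state of finite dimension.

We determine the logarithm of the minimal width $N(\varepsilon)$ for linear processes with independent, subgaussian innovations of finite entropy (Definition 1). The class contains all purely nondeterministic, stationary Gaussian processes. Within $k$ stages the forecast of the entire future is revised by a random curve. Let $n_k(\varepsilon)$ be the number of principal components needed to describe this curve up to the mean square error $k\varepsilon^2$, and put
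$$\Psi(\varepsilon)=\frac12\sum_{k\ge1}\frac{n_k(\varepsilon)}{k}.$$
Our results are the following.

(i) For the nested distance of order two, $\log N$ and $\Psi$ agree up to factors arbitrarily close to one, after a change of the accuracy (Theorem 6). The change is polylogarithmic in $1/\varepsilon$ if the tails of the coefficients decay at some power rate. The constants depend neither on the dimension nor on the coefficients.

(ii) The lower bound holds for all lattices, and the upper bound is attained by an explicit rule (Algorithm 1).

(iii) The width is polynomial in $1/\varepsilon$ precisely for ARMA processes (Corollary 13). For fractionally integrated noise its logarithm is asymptotic to an explicit multiple of $\log^3(1/\varepsilon)$ (Theorem 14). These two results hold for the nested distance of order one as well.

The closest earlier work concerns the memory of linear filters. Bayer and Breneis [3] approximate fractional kernels by sums of exponentials. Song [16] bounds the dimension of linear models of long memory by Hankel singular values, building on Widom [17]. Andersson and Yehudayoff [1] prove lower bounds for the buffer size of online convolution. These papers count real variables, whereas a lattice has finitely many states and may use them in any nonlinear way. Bits are counted by Braverman et al. [4] for sums of coin flips, and by Feng and Meng [6] for moving window counts, in both cases up to constant factors. To our knowledge, neither a formula for general linear processes nor the leading constant under long memory was known.

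Several ideas are borrowed. Hankel singular values were linked to rounding noise by Mullis and Roberts [11]. Summing information over time scales is in the spirit of [4]. Unbiased random rounding underlies the dual quantization of Pagès and Wilbertz [12], and treating the past on geometrically growing scales is familiar from fast convolution (Lubich and Schädle [10]).

*Outline of the paper.* Section 2 fixes the setting and states the main theorem. Section 3 proves the lower bound. Section 4 presents the algorithm and proves the upper bound. Section 5 derives explicit asymptotics, and Sect. 6 concludes. Two spectral estimates are deferred to the Appendix.

## 2 Approximation of linear processes by lattices

Logarithms are natural, and $|\cdot|$ is the Euclidean (for matrices, the Frobenius) norm. The eigenvalues of a positive semidefinite trace class operator $C$ are $\lambda_1(C)\ge\lambda_2(C)\ge\dots$, and
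$$F(C):=\tfrac12\log\det(I+C).$$
We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information (cf. [5]).

### 2.1 Processes and lattices

**Definition 1** *(Linear process)* Let $w_1,w_2,\dots$ be independent, identically distributed vectors in $\mathbb R^q$, the *innovations*. Their components are independent, with mean zero and variance one. For some $\nu\ge1$, every component $\zeta$ satisfies
$$\mathbb E\,e^{a\zeta}\le e^{\nu a^2/2}\quad(a\in\mathbb R),\qquad h(\zeta)\ge\tfrac12\log(2\pi e/\nu).\tag{1}$$
A *linear process* is
$$\xi_t=\sum_{s=1}^tA_{t-s}w_s,\qquad A_k\in\mathbb R^{m\times q},\quad\sum_{k\ge0}|A_k|^2=1,$$
with the filtration $\mathcal F_t=\sigma(w_1,\dots,w_t)$.

*Remark 2* Gaussian innovations satisfy (1) with $\nu=1$. Subgaussian innovations with bounded density satisfy it for some $\nu$. If $A_0$ is injective, then $\mathcal F_t$ is generated by $\xi_1,\dots,\xi_t$. By Wold's decomposition, a purely nondeterministic, stationary Gaussian process has this form given its history at time $0$, apart from a scale factor and a deterministic mean. The mean can be added to the values of the nodes and plays no role.

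**Definition 3** *(Scenario lattice)* A *lattice* with horizon $T$ is a Markov chain $S_0,\dots,S_T$ with finite state spaces and deterministic root $S_0$, together with values $\tilde\xi_t\in\mathbb R^m$ which are functions of $S_t$. Nodes, values and transition probabilities may depend on $t$. The filtration is $\tilde{\mathcal F}_t=\sigma(S_0,\dots,S_t)$, and the *width* is the largest number of nodes at one stage.

**Definition 4** *(Nested distance, cf. [13,14], and minimal width)* For a coupling of $w$ and $S$ let $\mathcal G_t=\mathcal F_t\vee\tilde{\mathcal F}_t$. The coupling is *bicausal* if, for every $t$, the law of $w$ given $\mathcal G_t$ is its law given $\mathcal F_t$, and the law of $S$ given $\mathcal G_t$ is its law given $\tilde{\mathcal F}_t$. For $r\in\{1,2\}$ the nested distance is
$$\mathsf{dl}_r=\inf\Big(\mathbb E\sum_{t=1}^T|\xi_t-\tilde\xi_t|^r\Big)^{1/r},$$
the infimum being over bicausal couplings. The *minimal width* $N_r(\varepsilon)$ is the smallest $N$ such that, for every $T$, some lattice of width at most $N$ satisfies $\mathsf{dl}_r^{\,r}\le T\varepsilon^r$.

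The Cauchy–Schwarz inequality gives $\mathsf{dl}_1\le\sqrt T\,\mathsf{dl}_2$, and thus $N_1\le N_2$. To see what these accuracies mean, consider a program with a convex feasible set whose cost is convex in the decisions and $1$-Lipschitz in the data for $\sum_t|\xi_t-\tilde\xi_t|$. By [14, Theorem 21], passing to the lattice changes its optimal value by at most $\mathsf{dl}_1$, that is, by at most $\varepsilon$ per stage.

### 2.2 Factors of forecast revisions

Let $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^m)$ be the space of *curves*, with norm $\|\cdot\|$. Define the shift $B$ and the operator $A:\mathbb R^q\to\mathcal H$ by
$$(Bx)(u)=x(u+1),\qquad(Aw)(u)=A_uw.$$
The forecasts $X_t(u)=\mathbb E[\xi_{t+u}\mid\mathcal F_t]$ satisfy $X_t=BX_{t-1}+Aw_t$ and $\xi_t=X_t(0)$. The revision $X_t-B^kX_{t-k}$ over $k$ stages has the covariance operator
$$C_k=\sum_{s=0}^{k-1}B^sAA^*B^{*s}.$$
Equivalently $C_k=G_kG_k^*$, where $G_k=(A_{u+s})_{u\ge0,\;0\le s<k}$ is a section of the Hankel matrix of the coefficients.

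**Definition 5** For $\delta>0$ the *number of factors* at scale $k$ and the *memory length* are
$$n_k(\delta)=\min\Big\{n\ge0:\sum_{i>n}\lambda_i(C_k)\le k\delta^2\Big\},\qquad L(\delta)=\min\{k\ge1:\operatorname{tr}C_k\le k\delta^2\}.$$
Further, $\Psi(\delta)=\frac12\sum_{k\ge1}n_k(\delta)/k$.

The trace of $B^sAA^*B^{*s}$ is $\sum_{u\ge s}|A_u|^2$, which decreases from $1$ to $0$. Hence $\delta^{-2}\le L(\delta)<\infty$, and $n_k(\delta)=0$ exactly for $k\ge L(\delta)$. As $C_k$ increases with $k$,
$$n_k(\delta)\le n_{k'}(\delta')\qquad\text{whenever }k\le k'\text{ and }k'\delta'^2\le k\delta^2.\tag{2}$$

### 2.3 The main theorem

**Theorem 6** (Minimal width) *There is a constant $c$, depending only on $\nu$, with the following property. Let $\xi$ be a linear process, $0<\delta\le1/4$ and $\ell=\log L(\delta)$. Then, for every integer $b\ge c\,\ell^2$,*
$$\log N_2(\delta/b^2)\ \ge\ \Big(1-\frac{c}{\log b}\Big)\,\Psi(\delta)\tag{3}$$
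*and*
$$\log N_2(b^3\delta)\ \le\ \Big(1+\frac{c\log\ell}{\log b}\Big)\,\Psi(\delta).\tag{4}$$

Both factors are as close to one as desired if $b$ is a sufficiently high, fixed power of $\ell$.

**Corollary 7** *Suppose that $\sum_{u\ge s}|A_u|^2=O(s^{-a})$ for some $a>0$. Then, as $\varepsilon\to0$,*
$$(1-o(1))\,\Psi\big(\varepsilon^{1-o(1)}\big)\le\log N_2(\varepsilon)\le(1+o(1))\,\Psi\big(\varepsilon^{1+o(1)}\big).$$

*Proof* The assumption gives $\log L(\delta)=O(\log(1/\delta))$. Take $b=\lceil\exp\sqrt{\log(1/\varepsilon)}\rceil$, and apply (3) with $\delta=b^2\varepsilon$ and (4) with $\delta=\varepsilon/b^3$. □

*Example 8* For the scalar autoregression $A_k=\sqrt{1-a^2}\,a^k$, $|a|<1$, every $C_k$ has rank one. For $\delta\le 1/4$ it follows that
$$\Psi(\delta)=\log\frac1\delta+\frac12\log\frac1{1-a^2}+O(1).$$
The first term is the cost of quantizing the marginal distribution. The second is the cost of keeping the node up to date while the process moves in small steps.

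The next two sections prove Theorem 6. In both, $L=L(\delta)$, and $J$ is the smallest integer with $b^J\ge L$. Note that $\log\ell\ge1$, and that $J\le\ell\le b$ once $c$ is large.

## 3 A lower bound for all lattices

We split the entropy of a node according to the age of the information it contains. Each time scale contributes a difference of two determinants.

We use the inequality of Zamir and Feder [19]. Let $W$ have independent components of finite differential entropy, and let $W'$ have independent Gaussian components with the same entropies. Then
$$h(MW)\ge h(MW')\qquad\text{for every matrix }M\text{ of full row rank.}\tag{5}$$

**Lemma 9** *Let $X\in\mathbb R^n$ be a linear function of finitely many innovations, with covariance $C$. Let $Y$ be a random vector with $\mathbb E|X-Y|^2=D<\infty$, and let $Z$ be standard normal and independent of $(X,Y)$. Then, for $\theta>0$,*
$$F\Big(\frac{C}{2\nu\theta}\Big)-\frac{D}{2\theta}\ \le\ h(Y+\sqrt\theta Z)-h(\sqrt\theta Z)\ \le\ F\Big(\frac{2C}{\theta}\Big)+\frac D\theta.$$

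*Proof* By scaling we may assume $\theta=1$. Use an eigenbasis of $C$ and put $D_i=\mathbb E(X_i-Y_i)^2$. The Gaussian bound for entropies gives
$$h(Y+Z)-h(Z)\le\tfrac12\sum_i\log\big(1+2\lambda_i(C)+2D_i\big)\le F(2C)+D.$$
For the other inequality let $Z'$ be a further, independent copy of $Z$. The vector $X+Z+Z'$ is the sum of $Y+Z$ and $X-Y+Z'$. Data processing and subadditivity yield
$$\begin{aligned}I(X;X+Z+Z')&\le h(Y+Z,\,X-Y+Z')-h(Z)-h(Z')\\&\le h(Y+Z)-h(Z)+D/2.\end{aligned}$$
The left side equals $h(X+\sqrt2Z)-h(\sqrt2Z)$, which is at least $F(C/(2\nu))$ by (1) and (5). □

*Proof of (3)* Put $\varepsilon=\delta/b^2$ and $N=N_2(\varepsilon)$, which we may assume finite. Fix a number $U$ of lags. For large $T$ choose a lattice of width at most $N$ and a bicausal coupling such that $\Delta_t=\xi_t-\tilde\xi_t$ satisfies $\sum_t\mathbb E|\Delta_t|^2\le2T\varepsilon^2$.

*Choice of a stage.* Define
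$$\varepsilon_s^2=\sum_{u=s}^T\mathbb E\big|\mathbb E[\Delta_u\mid\mathcal G_s]-\mathbb E[\Delta_u\mid\mathcal G_{s-1}]\big|^2,\qquad D(t,k)=\sum_{s=t-k+1}^t\varepsilon_s^2.$$
Martingale increments are orthogonal, so $\sum_s\varepsilon_s^2\le2T\varepsilon^2$. Let $k_0=0$ and $k_j=b^j$ for $j\ge1$. Averaging over $b^J\le t\le T-U$ shows that, for large $T$, some stage $t$ in this range satisfies
$$\sum_{j=1}^Jb^{-j}D(t,k_j)\le3J\varepsilon^2.\tag{6}$$
Fix this $t$ and consider the revisions
$$Y^k=\big(\mathbb E[\tilde\xi_{t+u}\mid\mathcal G_t]-\mathbb E[\tilde\xi_{t+u}\mid\mathcal G_{t-k}]\big)_{0\le u<U}.$$
Define $X^k$ in the same way from $\xi$. Then $\mathbb E|X^k-Y^k|^2\le D(t,k)$.

Bicausality has two consequences. First, $X^k$ is a linear function of $w_{t-k+1},\dots,w_t$, which are independent of $\mathcal G_{t-k}$. Its covariance $C_k^U$ is the compression of $C_k$ to the first $U$ lags. Second, $Y^k$ is a function of $S_t$ minus a function of $S_{t-k}$.

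*Splitting the entropy.* Put
$$\mathcal I(k,\theta)=h(Y^k+\sqrt\theta Z\mid\mathcal G_{t-k})-h(\sqrt\theta Z),$$
with $Z$ standard normal and independent of everything else. For $k'<k$ the difference $Y^k-Y^{k'}$ is $\mathcal G_{t-k'}$-measurable. Data processing therefore gives
$$\begin{aligned}H(S_t\mid\mathcal G_{t-k})-H(S_t\mid\mathcal G_{t-k'})&=I(S_t;\mathcal G_{t-k'}\mid\mathcal G_{t-k})\\&\ge I(Y^k+\sqrt\theta Z;\mathcal G_{t-k'}\mid\mathcal G_{t-k})\\&=\mathcal I(k,\theta)-\mathcal I(k',\theta).\end{aligned}$$
Let $\theta_j=b^j\tau$, with $\tau>0$ to be chosen. Take $k=k_j$, $k'=k_{j-1}$ and $\theta=\theta_{j-1}$, and sum over $j=1,\dots,J$. The left sides add up to at most $\log N$. Since $\mathcal I(0,\theta)=0$ and $\mathcal I\ge0$,
$$\log N\ge\sum_{j=1}^J\big[\mathcal I(k_j,\theta_{j-1})-\mathcal I(k_j,\theta_j)\big].$$
Apply Lemma 9 conditionally on $\mathcal G_{t-k_j}$, use (6), and let $U\to\infty$. As $C_k^U\to C_k$ in trace norm, we obtain
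$$\log N\ge\sum_{j=1}^J\Big[F\Big(\frac{C_{b^j}}{2\nu\theta_{j-1}}\Big)-F\Big(\frac{2C_{b^j}}{\theta_j}\Big)\Big]-\frac{3Jb\,\varepsilon^2}{\tau}.\tag{7}$$

*Counting factors.* Let $d_j=n_{b^j}(\delta/\sqrt b)$ and $d=\sum_{j=1}^Jd_j$. By (2), $n_k(\delta)\le d_j$ for $b^{j-1}\le k<b^j$. Hence $d\ge1$ and
$$\Psi(\delta)\le\tfrac12(1+\log b)\,d.\tag{8}$$
Choose $\tau=2\delta^2/(bd)$. The last term in (7) is then at most $d$ in absolute value. The $j$th bracket equals $\sum_i\varphi(x_i)$, where
$$x_i=\frac{d\,\lambda_i(C_{b^j})}{b^{j-1}\delta^2},\qquad\varphi(x)=\frac12\log\frac{1+bx/(4\nu)}{1+x}.$$
For $b\ge8\nu$ the function $\varphi$ is increasing and concave, so that $\varphi(x)\ge\frac12\log\frac b{8\nu}\cdot\min(x,1)$.

We claim that $\sum_i\min(x_i,1)\ge d_j$. This is clear if $d_j=0$ or $x_{d_j}\ge1$. Otherwise the sum is at least $\sum_{i\ge d_j}x_i$, which exceeds $d$ by the minimality of $d_j$. Consequently
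$$\log N\ge\tfrac12\,d\,\big(\log b-\log(8\nu)-2\big),$$
and (3) follows from (8). □

## 4 An algorithm to generate lattices

The algorithm keeps an approximation of the curve $X_t$ as a sum $y_1+\dots+y_J$ of *registers*, which act like the digits of a number. Register $j$ is rounded only once in $b^{j-1}$ stages, and its rounding error is handed down to the lower registers. Its grid can therefore be coarse in every direction which those registers are able to represent. The cells at level $j$ have nearly the shape of the whole range at level $j-1$, and the numbers of grid points telescope.

### 4.1 Choice of parameters

If $b^3\delta\ge1$, then the lattice with the single value $0$ proves (4). We assume $b^3\delta<1$, so that $b\le L$. For $j=1,\dots,J$ we now put
$$d_j=n_{b^{j+1}}(\delta\sqrt b),\qquad d=\sum_{j=1}^Jd_j.$$
Then $d_1\ge1$ and $d_J=0$. By (2), $d_j\le n_k(\delta)$ for $b^{j+1}\le k<b^{j+2}$, and hence
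$$\tfrac12\,d\log b\le\Psi(\delta).\tag{9}$$
Let $\Pi_j$ be the orthogonal projection onto the span $\mathcal U_j$ of $d_j$ leading eigenvectors of $C_{b^{j+1}}$. Define
$$\sigma=2b^2\delta,\qquad\theta_j=\frac{b^j\sigma^2}{d},\qquad K_0=0,\qquad K_j=\sum_{s\ge0}e^{-s/b^j}B^sAA^*B^{*s}\quad(j\ge1).$$
A comparison of the weights shows that
$$K_{j-1}\le K_j,\qquad B^sK_jB^{*s}+C_s\le eK_j\quad(0\le s\le b^j).\tag{10}$$
The terms of $K_j$ with $s\ge b^{j+1}$ have total trace at most $2b^je^{-b}$, and $e^{-b}\le1/L\le\delta^2$. The other terms add up to at most $C_{b^{j+1}}$. Therefore
$$\operatorname{tr}\big((I-\Pi_j)K_j\big)\le b^{j+2}\delta^2+2b^j\delta^2\le b^{j-2}\sigma^2.\tag{11}$$

The *mesh* and the *range* of level $j$ are the positive definite operators
$$\Lambda_j=\Pi_j(K_{j-1}+\theta_{j-1}I)\Pi_j,\qquad M_j=\Pi_j(K_j+\theta_jI)\Pi_j$$
on $\mathcal U_j$. They satisfy $\Lambda_j\le M_j$. Let $\kappa_{j,i}\ge1$ be the eigenvalues of $\Lambda_j^{-1/2}M_j\Lambda_j^{-1/2}$, and let $g_{j,i}$ be the images of corresponding orthonormal eigenvectors under $\Lambda_j^{1/2}$. Then
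$$\sum_ig_{j,i}\,g_{j,i}^*=\Lambda_j,\qquad\Big\|M_j^{-1/2}\sum_ic_ig_{j,i}\Big\|^2=\sum_i\frac{c_i^2}{\kappa_{j,i}}.\tag{12}$$
To *round* a vector of $\mathcal U_j$ means to replace each of its coordinates in the basis $(g_{j,i})_i$ by one of the two neighbouring integers, independently and without bias. Integers remain unchanged. Finally put
$$P=b^J,\qquad R^2=2000\,\nu\,\ell^3d.$$

---

**Algorithm 1** Generation of a lattice by rounding on several time scales

(i) **Initialization.** At stage $0$, and at every multiple of $P$, set $y_1=\dots=y_J=0$.

(ii) **Iteration.** At any other stage $t$ let $j$ be the largest index such that $b^{j-1}$ divides $t$. Replace every register $y_i$ by $By_i$ and set
$$x:=Aw_t+y_1+\dots+y_j.$$
For $i=j,j-1,\dots,1$ let $y_i$ be the rounding of $\Pi_ix$, and then set $x:=\Pi_ix-y_i$.

(iii) **Overflow.** If a register has $\|M_i^{-1/2}y_i\|>R$ right after its rounding, move to an extra node with value $0$. Stay there until the next multiple of $P$.

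(iv) **Node and value.** Otherwise the node $S_t$ is the list of the integer coordinates which the registers received at their last rounding (or initialization). Its value is $\tilde\xi_t=(y_1+\dots+y_J)(0)$.

---

The stages of the last roundings are determined by $t$, so $S_t$ determines the registers. Thus $S_t$ is a function of $t$, $S_{t-1}$, $w_t$ and fresh random numbers. It follows that $S$ is a Markov chain and that its joint law with $w$ is bicausal.

### 4.2 Propagation of errors

In this subsection we omit the overflow step and consider the first period. A *rounding error* is a coordinate minus its rounded value. List the components of the innovations and the rounding errors in the order of their appearance as $\zeta_1,\zeta_2,\dots$. Given its predecessors, each $\zeta_i$ has mean zero and variance at most one, and it obeys the first bound in (1). For rounding errors the latter is Hoeffding's lemma.

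A *linear vector* is a finite sum $V=\sum_i\zeta_iv_i$ with deterministic coefficients $v_i$. We regard the coefficients as part of $V$ and write
$$\mathcal C(V)=\sum_iv_iv_i^*,\qquad[V]=\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$
The quantity $[\cdot]$ satisfies the triangle inequality and does not increase under contractions. Its square is additive for vectors which involve disjoint sets of variables.

**Lemma 10** *If $[V]\le s$, then $\mathbb E\|V\|^2\le s^2$ and $\mathbb E\exp\big(\|V\|^2/(4\nu s^2)\big)\le\sqrt2$.*

*Proof* The first claim follows from orthogonality. Let $a=1/(4\nu s^2)$, and let $Z$ be an independent standard normal vector in the span of the $v_i$. Successive conditioning gives
$$\mathbb E\,e^{a\|V\|^2}=\mathbb E\,e^{\sqrt{2a}\langle Z,V\rangle}\le\mathbb E\,e^{a\nu\langle Z,\mathcal C(V)Z\rangle}=\det\big(I-2a\nu\,\mathcal C(V)\big)^{-1/2}.$$
The right side is at most $(1-2a\nu s^2)^{-1/2}=\sqrt2$. □

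A *block* $(j,a)$ consists of a level $0\le j\le J$ and a multiple $a$ of $b^j$ with $0\le a<P$. We attach four objects to it.

- Its *variables* are the rounding errors of the stages $a,\dots,a+b^j-1$ and the innovations of the stages $a+1,\dots,a+b^j$.
- Its *input* $z_{j,a}$ is the curve $x$ which remains at stage $a$ after level $j+1$ has been rounded. We set $z_{j,0}=0$. For $a>0$ the input is a linear vector in the rounding errors of that level, and $\mathcal C(z_{j,a})=\Lambda_{j+1}$ by (12).
- Its *output* $O_{j,a}\in\mathcal H$ begins with the values $(y_1+\dots+y_j)(0)$ at the end of the stages $a,\dots,a+b^j-1$. It continues with the curve $B(y_1+\dots+y_j)+Aw_{a+b^j}$, where the registers are taken at the end of stage $a+b^j-1$.
- Its *error* is
$$E_{j,a}=O_{j,a}-z_{j,a}-\sum_{s=1}^{b^j}B^{*s}Aw_{a+s}.$$

**Proposition 11** *The error $E_{j,a}$ is a linear vector in the variables of its block, with*
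$$[E_{j,a}]\le(5j+1)\,b^{j/2}\sigma.\tag{13}$$
*Right after its rounding, every register is a linear vector with $[M_j^{-1/2}y_j]\le9J\sqrt d$.*

*Proof* For $j=0$ we have $E_{0,a}=-z_{0,a}$ and $[z_{0,a}]^2\le\operatorname{tr}\Lambda_1=\theta_0d_1\le\sigma^2$. Let $j\ge1$, assume the assertion on the errors for $j-1$, and write $z=z_{j,a}$.

*Splitting the input.* We show that $z=z'+z''$, with
$$\mathcal C(z')\le K_j,\qquad[z'']^2\le2b^j\sigma^2.\tag{14}$$
This is trivial for $a=0$. Otherwise abbreviate $\Pi=\Pi_{j+1}$ and $\Lambda=\Lambda_{j+1}$, and put $z'=K_j\Lambda^{-1}z$. Since $\Pi K_j\Pi\le\Lambda$, the operator $K_j^{1/2}\Pi\Lambda^{-1/2}$ is a contraction. Hence $\mathcal C(z')=K_j\Pi\Lambda^{-1}\Pi K_j\le K_j$. The definition of $\Lambda$ gives $z=\Pi z'+\theta_j\Lambda^{-1}z$, that is,
$$z''=\theta_j\Lambda^{-1}z-(I-\Pi)z'.$$
The two terms lie in orthogonal subspaces. By (10) and (11),
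$$[z'']^2\le\theta_j^2\operatorname{tr}\Lambda^{-1}+\operatorname{tr}\big((I-\Pi)K_j\big)\le\theta_jd+b^{j-1}\sigma^2\le2b^j\sigma^2.$$

*A recursion within the block.* Let $l=b^{j-1}$ and $a_p=a+pl$. For $0\le p<b$ let $x_p$ be the curve which is presented to level $j$ at stage $a_p$, and let $x_b$ be the curve with which $O_{j,a}$ ends. Let $O_p$ consist of the first $pl$ entries of $O_{j,a}$, followed by $x_p$. Then $O_0=z$ and $O_b=O_{j,a}$.

At stage $a_p$, register $j$ receives the value
$$y_j=\Pi_jx_p-z_{j-1,a_p},\tag{15}$$
and until stage $a_{p+1}$ it is merely shifted. Therefore $B^{pl}O_{p+1}=y_j+O_{j-1,a_p}$. In this sum the input $z_{j-1,a_p}$ cancels, and we obtain
$$O_{p+1}=Q_pO_p+W_p+B^{*pl}E_{j-1,a_p},\qquad W_p=\sum_{s=pl+1}^{(p+1)l}B^{*s}Aw_{a+s}.$$
Here $Q_p$ is the orthogonal projection which keeps the first $pl$ entries and applies $\Pi_j$ to the remaining curve.

We compare $O_p$ with $O_p'=z'+W_0+\dots+W_{p-1}$. By (14) and (10), the curve $x_p'=B^{pl}O_p'$ satisfies
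$$\mathcal C(x_p')\le B^{pl}K_jB^{*pl}+C_{pl}\le eK_j.\tag{16}$$
Hence $[(I-Q_p)O_p']^2\le e\,b^{j-2}\sigma^2$ by (11). The differences $D_p=O_p-O_p'$ obey
$$D_0=z'',\qquad D_{p+1}=Q_pD_p-(I-Q_p)O_p'+B^{*pl}E_{j-1,a_p}.$$
Solve this recursion, noting that the $Q_p$ are contractions. The errors $E_{j-1,a_p}$ involve disjoint sets of variables, so their contributions add in squares. For the other terms we use the triangle inequality. This gives, for all $p\le b$,
$$[D_p]\le\big(\sqrt2+\sqrt e+5j-4\big)\,b^{j/2}\sigma.$$
Now $E_{j,a}=D_b-z''$ and $2\sqrt2+\sqrt e<5$, which proves (13).

*Size of the register.* By (15), $y_j=\Pi_jx_p'+\Pi_jB^{pl}D_p-z_{j-1,a_p}$. We estimate the three terms by (16), by $M_j\ge\theta_j\Pi_j$ and by $\Lambda_j\le M_j$, respectively. The result is
$$[M_j^{-1/2}y_j]\le\sqrt{e\,d_j}+\frac{6J\,b^{j/2}\sigma}{\sqrt{\theta_j}}+\sqrt{d_j}\le9J\sqrt d.\qquad\square$$

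### 4.3 Distance and width

*Proof of (4)* We first estimate the distance. Let $\hat\xi_t$ be the values produced without the overflow step.

Suppose that $T<P$, and choose $j\le J$ with $b^{j-1}\le T<b^j$. The registers above level $j$ vanish before stage $b^j$. The differences $\hat\xi_t-\xi_t$, $t\le T$, are thus entries of $E_{j,0}$, and (13) gives
$$\sum_{t=1}^T\mathbb E|\xi_t-\hat\xi_t|^2\le36J^2b\,\sigma^2\,T.\tag{17}$$
If $T\ge P$, then at most $2T/P$ periods cover the horizon. In each period the error has two independent, centered parts. One consists of entries of a copy of $E_{J,0}$. The other is the effect of the innovations up to the start of the period, and its total second moment is at most $\operatorname{tr}C_P\le P\delta^2$. The sum in (17) is then at most $2T(36J^2\sigma^2+\delta^2)$, so (17) holds again.

A period contains at most $JP\le L^3$ roundings of registers. By Proposition 11, Lemma 10 and the choice of $R$, each of them exceeds the overflow bound with probability at most $\sqrt2\,L^{-6}$. An overflow within a given period thus has probability at most $L^{-2}\le\delta^4$. Lemma 10 also gives $\mathbb E|\xi_t|^4\le49\nu^2$. By the Cauchy–Schwarz inequality, overflows add at most $7\nu\delta^2$ to the mean square error of a stage. Altogether
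$$\mathsf{dl}_2^{\,2}\le T\,(144\,\ell^2b^5+7\nu)\,\delta^2\le T\,(b^3\delta)^2,$$
provided that $b\ge150\,\nu\ell^2$.

It remains to count the nodes. By (12), the coordinates of register $j$ form an integer vector with $\sum_ic_i^2/\kappa_{j,i}\le R^2$. With $\rho=JR^2/d$, the number of such vectors is at most
$$e^{R^2/\rho}\prod_i\sum_{n\in\mathbb Z}e^{-n^2/(\rho\kappa_{j,i})}\le e^{d/J}\prod_i3\sqrt{\rho\,\kappa_{j,i}}.$$
As $\rho\le2000\,\nu\ell^4$, the width $N$ of the lattice satisfies
$$\log N\le\tfrac12\sum_{j,i}\log\kappa_{j,i}+c'd\log\ell,\tag{18}$$
where $c'$ depends only on $\nu$. Further, $\prod_i\kappa_{j,i}=\det M_j/\det\Lambda_j$, so that
$$\tfrac12\sum_i\log\kappa_{j,i}=\tfrac12d_j\log b+F\Big(\frac{\Pi_jK_j\Pi_j}{\theta_j}\Big)-F\Big(\frac{\Pi_jK_{j-1}\Pi_j}{\theta_{j-1}}\Big).$$
For every orthogonal projection $\Pi$, interlacing and Fischer's determinant inequality give
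$$F(K)-\tfrac12\operatorname{tr}\big((I-\Pi)K\big)\le F(\Pi K\Pi)\le F(K).$$
With (10) and (11) it follows that
$$\tfrac12\sum_i\log\kappa_{j,i}\le\tfrac12d_j\log b+F(K_j/\theta_j)-F(K_{j-1}/\theta_{j-1})+\frac d{2b}.$$
The sum over $j$ telescopes. Since $\Pi_J=0$, (11) gives $F(K_J/\theta_J)\le d/(2b^2)$. Hence the first term in (18) is at most $\frac12d\log b+d$. Together with (9) this proves (4), and the proof of Theorem 6 is complete. □

## 5 Asymptotics of the width

We now apply Theorem 6 to particular processes. To cover the distance of order one as well, we add a simple lower bound which involves only one stage. For a finite set $\mathcal J$ of coordinates of $\mathcal H$ (pairs of a lag and a component), let $C_k[\mathcal J]$ be the corresponding principal submatrix.

**Proposition 12** *For all $k$, all $\varepsilon>0$ and every set $\mathcal J$ of $n$ coordinates,*
$$\log N_1(\varepsilon)\ge\tfrac12\log\det C_k[\mathcal J]-n\log(4\sqrt\nu\,\varepsilon).$$

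*Proof* Assume that the determinant is positive. For large $T$ take a lattice of width at most $N_1(\varepsilon)$ and a bicausal coupling of cost at most $2T\varepsilon$. Let $V$ and $\tilde V$ be the coordinates in $\mathcal J$ of the forecasts of $\xi$ and $\tilde\xi$ given $\mathcal G_t$. A coordinate of $V-\tilde V$ with lag $u$ has mean absolute value at most $\mathbb E|\xi_{t+u}-\tilde\xi_{t+u}|$. By averaging, there is a stage $t\ge k$ with $\sum_i\mathbb E|V_i-\tilde V_i|\le3n\varepsilon$.

As $\tilde V$ is a function of $S_t$,
$$\log N_1(\varepsilon)\ge I(V;S_t)\ge h(V)-h(V-\tilde V).$$
By (5) and $C_t\ge C_k$ we have $h(V)\ge\frac12\log\det(2\pi e\,C_k[\mathcal J]/\nu)$. The Laplace distribution maximizes the entropy for a given mean absolute value, so $h(V-\tilde V)\le n\log(6e\varepsilon)$. Finally, $6e/\sqrt{2\pi e}<4$. □

### 5.1 Polynomial width

Let $\varrho=\sup_k\operatorname{rank}C_k$ be the rank of the Hankel matrix $(A_{u+s})$. By Kronecker's theorem, $\varrho$ is finite exactly if $\sum_kA_kz^k$ is rational, that is, for ARMA processes.

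**Corollary 13** *For every linear process and $r\in\{1,2\}$,*
$$\lim_{\varepsilon\to0}\frac{\log N_r(\varepsilon)}{\log(1/\varepsilon)}=\varrho\in\{1,2,\dots,\infty\}.$$

*Proof* For every finite $n\le\varrho$, some $C_k$ has a positive principal minor of order $n$. Proposition 12 then gives the lower bound. If $\varrho<\infty$, the ranges of the operators $B^sA$ span a $B$-invariant space of finite dimension. On this space $B^s\to0$, and so the convergence is geometric. Hence $L(\delta)=O(\delta^{-2})$ and $\Psi(\delta)\le\varrho\log(1/\delta)+O(1)$. Corollary 7 gives the upper bound. □

### 5.2 Long memory

Fractionally integrated noise of order $\alpha\in(0,1/2)$ has the Hurst index $\alpha+1/2$. Its coefficients are proportional to
$$\frac{\Gamma(k+\alpha)}{\Gamma(\alpha)\,k!}=\frac{\sin\pi\alpha}{\pi}\int_0^1x^{k+\alpha-1}(1-x)^{-\alpha}\,dx.$$
The following theorem covers this process, and also coefficients proportional to $(k+1)^{\alpha-1}$.

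**Theorem 14** (Width under long memory) *Let $\xi$ be a linear process with $m=q=1$ and $A_k=\int x^k\,\mu(dx)$, where $\mu$ is a finite measure on $[0,1)$. Suppose that on $[1/2,1)$ the measure has a density between two positive multiples of $(1-x)^{-\alpha}$, where $0<\alpha<1/2$. Then, for $r\in\{1,2\}$,*
$$\lim_{\varepsilon\to0}\frac{\log N_r(\varepsilon)}{\log^3(1/\varepsilon)}=\frac1{3\pi^2(1-2\alpha)}.$$

*Proof* Put $\beta=1/2-\alpha$. We have $A_k\asymp k^{\alpha-1}$ and $\sum_{u\ge s}A_u^2\asymp s^{-2\beta}$, so Corollary 7 applies. The Appendix shows that
$$\Psi(\delta)\le(1+o(1))\frac{\log^3(1/\delta)}{6\pi^2\beta},\qquad\log N_1(\varepsilon)\ge(1-o(1))\frac{\log^3(1/\varepsilon)}{6\pi^2\beta}.\tag{19}$$
The assertion follows, as $N_1\le N_2$. □

*Example 15* The rate at which the memory fades does not determine the width. For $0<\beta<1/2$ let $A_k$ be proportional to $k^{-\beta}$ if $k$ is a power of two, let $A_0=A_1$, and let $A_k=0$ otherwise. The tails $\sum_{u\ge s}A_u^2$ are of order $s^{-2\beta}$, as in Theorem 14.

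Cutting the coefficients at a lag of order $\delta^{-1/\beta}$ changes each column of $G_k$ by at most $\delta$. Hence $n_k(\delta)=O(\delta^{-1/\beta})$ and $\Psi(\delta)=O(\delta^{-1/\beta}\log(1/\delta))$.

Conversely, for small $\delta$ let $k$ be the largest power of two with $A_k\ge3\delta$. The entries of $G_k$ with $k/4<u,s<3k/4$ form $A_k$ times a permutation matrix of order $k/2-1$. Thus $n_{k'}(\delta)\ge k/4$ for $k\le k'<2k$, and $\Psi(\delta)$ is at least of order $\delta^{-1/\beta}$. By Corollary 7,
$$\log N_2(\varepsilon)=\varepsilon^{-1/\beta+o(1)}.$$

*Remark 16* Corollary 13 and Theorem 14 also hold for the componentwise exponential of $\xi$, a common model for prices and inflows. By Lemma 10, clipping the components of $\xi_t$ to a suitable interval $[-M,M]$ with $M=O(\sqrt{\log(1/\varepsilon)})$ changes both $\xi_t$ and its exponential by at most $\varepsilon$ in $L^2$. On this interval the exponential is bi-Lipschitz with constant $e^M=\varepsilon^{-o(1)}$. Clipping and transforming the values of the nodes thus converts a lattice for either process into one for the other, with accuracy $\varepsilon^{1-o(1)}$.

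## 6 Summary

For linear processes, the number of different subtrees which a scenario tree needs at one stage is governed by the factors of the forecast revisions. Each factor costs half a bit for every doubling of the time scale over which it is visible. Up to the changes of accuracy and the factors stated in Theorem 6, no lattice does better in the quadratic nested distance, and Algorithm 1 does as well. In particular, fractionally integrated noise admits lattices of quasi-polynomial width over every horizon, but none of polynomial width.

The results describe the logarithm of the width, not the width up to a constant factor. We have not obtained a general formula for the distance of order one, nor for nonlinear dynamics.

## Appendix: Spectral estimates for long memory

We prove (19). Throughout we substitute $x=\tanh(y/2)$, so that
$$1-x=\frac2{e^y+1},\qquad\frac{dx}{1-x^2}=\frac{dy}2,\qquad\frac{x-x'}{1-xx'}=\tanh\frac{y-y'}2,$$
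$$\frac1{1-xx'}=\frac{\cosh(y/2)\cosh(y'/2)}{\cosh((y-y')/2)}.$$

**The upper estimate.** Put $v=\log(1/\delta)$. Since $L(\delta)=O(\delta^{-1/\beta})$, only scales $k$ with $Y:=\log k\le v/\beta+O(1)$ contribute to $\Psi(\delta)$. We show that, uniformly in these $k$,
$$n_k(\delta)\le\frac1{\pi^2}\int_0^Yf(y)\,dy+o(v^2),\qquad f(y)=\Big(v+\alpha y-\frac Y2\Big)_+.\tag{20}$$
The number $n_k(\delta)$ is the least rank of a matrix within Hilbert–Schmidt distance $\delta\sqrt k$ of $G_k$. Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to $y\le Y$ and $y>Y$. We approximate their contributions to $G_k$ separately, each up to $\delta\sqrt k/2$.

On the support of $\mu_2$ we have $1-x\le2/k$. For $s<k$, the first $p$ terms of the Taylor expansion of $x^s$ at $1$ leave an error of at most $2^p/p!$. Inserting them into $\int x^ux^s\,d\mu_2$ gives a matrix of rank at most $p$, whose entries in row $u$ are in error by at most $A_u2^p/p!$. For large $v$ the rank $p=\lceil v\rceil$ therefore suffices.

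The contribution of $\mu_1$ is a section of the positive semidefinite Hankel operator $G'$ with the quadratic form $\int|\phi|^2d\mu_1$ on the Hardy space $H^2$ of the disc. Let $\Theta$ be a Blaschke product with $n$ zeros $\tanh(y_i/2)$. The subspace $\Theta H^2$ has codimension $n$, and its reproducing kernel is $|\Theta(x)|^2/(1-x^2)$ on the real diagonal. By interlacing,
$$\Big(\sum_{i>n}\lambda_i(G')^2\Big)^{1/2}\le\sum_{i>n}\lambda_i(G')\le\int\frac{|\Theta(x)|^2}{1-x^2}\,\mu_1(dx).\tag{21}$$
Moreover $-\log|\Theta(x)|^2=2\sum_ig(y-y_i)$, where $g(y)=-\log|\tanh(y/2)|$ decreases in $|y|$ and $\int_0^\infty g=\pi^2/4$.

Fix $\eta\in(0,1)$, and choose $M$ with $4\int_0^Mg>\pi^2/(1+\eta)$. For every integer $a\in[-M-2,\,Y+M+2]$ place
$$\big\lceil(1+\eta)(f(a)+\eta v)/\pi^2\big\rceil$$
equally spaced points $y_i$ in $[a,a+1)$, starting at $a$. Let $y\in[0,Y]$ and $\rho=(1+\eta)(f(y)+\eta v/2)/\pi^2$. As $f$ is Lipschitz, for large $v$ all gaps which meet $[y-M,y+M]$ have length at most $1/\rho$. Hence
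$$-\log|\Theta(x)|^2\ge4\sum_{1\le i\le M\rho}g(i/\rho)\ge4\rho\int_{1/\rho}^Mg\ge f(y)+\frac{\eta v}2.$$
The measure $(1-x^2)^{-1}\mu(dx)$ has mass $O(e^{\alpha a})$ on $a\le y\le a+1$. The right side of (21) is thus $O(v\,e^{-v+Y/2-\eta v/2})$, which is less than $\delta\sqrt k/2$ for large $v$. The number of zeros is $\pi^{-2}\int_0^Yf+O(\eta v^2)+O_\eta(v)$. As $\eta$ was arbitrary, (20) follows.

Summing (20) with the weights $1/(2k)$ and exchanging the integrals gives
$$\begin{aligned}\Psi(\delta)&\le\frac1{2\pi^2}\int_0^\infty\!\!\int_y^\infty\Big(v+\alpha y-\frac Y2\Big)_+dY\,dy+o(v^3)\\&=\frac1{2\pi^2}\int_0^\infty(v-\beta y)_+^2\,dy+o(v^3)=\frac{v^3}{6\pi^2\beta}+o(v^3).\end{aligned}$$

**The lower estimate.** Now put $v=\log(1/\varepsilon)$, and fix $0<\gamma<1/2$ and $\pi'>\pi$. The positive constants $c_1,c_2,\dots$ may depend on $\gamma$, $\pi'$, $\mu$ and $\nu$.

Let $p_u$ be the Taylor coefficients of $(1-z)^{-\gamma}$. They are positive, and $c_1=\sum_up_u^2$ is finite. Let $D=\operatorname{diag}(p_0,\dots,p_{k-1})$ and $G=(A_{u+s})_{0\le u,s<k}$. Then $G^2$ is the compression of $C_k$ to the first $k$ lags. The sum of the principal minors of order $n$ of $DG^2D$ is at most $c_1^n\max_{|\mathcal J|=n}\det C_k[\mathcal J]$. It is at least the squared product of the $n$ largest singular values of $DG$. By Weyl's inequality, the singular values may be replaced by the eigenvalues in this lower bound.

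The nonzero eigenvalues of $DG$ are those of the positive semidefinite operator on $L^2(\mu)$ with the kernel $\sum_{u<k}p_u(xx')^u$. Let $f_1,\dots,f_n\in L^2(\mu)$ have compact support in $[0,1)$ and a Gram matrix which is at most the identity. The determinant of the operator's quadratic form on these functions is at most the product of its $n$ largest eigenvalues. We apply Proposition 12 and let $k\to\infty$. This gives
$$\log N_1(\varepsilon)\ge n(v-c_2)+\log\det\Big(\iint\frac{f_i(x)f_j(x')}{(1-xx')^\gamma}\,\mu(dx)\,\mu(dx')\Big)_{i,j}.\tag{22}$$

For $y\ge2$ write $\mu(dx)=\varpi(y)\,dy$, and put $\beta'=1-\alpha-\gamma$. The assumption on $\mu$ implies that
$$\varpi(y)\cosh^{2\gamma}(y/2)\ge\omega_a:=c_3e^{-\beta'a}\qquad\text{on }[a,a+1]$$
for all integers $a\ge2$. For such $a$ and for $i\ge1$ define
$$\phi_{a,i}(y)=\sqrt2\,\sin\big(\pi i(y-a)\big)\,\mathbb 1_{[a,a+1]}(y),\qquad f_{a,i}=\frac{\sqrt{\omega_a}\;\phi_{a,i}}{\varpi\,\cosh^\gamma(y/2)}.$$
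The $\phi_{a,i}$ are orthonormal in $L^2(\mathbb R)$, and the Gram matrix of the $f_{a,i}$ in $L^2(\mu)$ is at most the identity. For a finite set of pairs $(a,i)$, the determinant in (22) equals
$$\prod_{(a,i)}\omega_a\cdot\det\big(\langle\phi_{a,i},\,\chi*\phi_{a',i'}\rangle\big),\qquad\chi(y)=\cosh^{-\gamma}(y/2).$$
By Stirling's formula, the Fourier transform of $\chi$ satisfies
$$\hat\chi(s)=\frac{2^\gamma\,|\Gamma(\gamma/2+\mathrm is)|^2}{\Gamma(\gamma)}\ge c_4\,e^{-\pi'|s|}.$$
Apply Jensen's inequality to each eigenvector of the last matrix, and then return to the basis $\phi_{a,i}$ by the invariance of the trace. It follows that
$$\log\det\big(\langle\phi_{a,i},\chi*\phi_{a',i'}\rangle\big)\ge\sum_{(a,i)}\int\log\hat\chi(s)\,|\hat\phi_{a,i}(s)|^2\,\frac{ds}{2\pi}\ge\sum_{(a,i)}\big(\log c_4-\pi'\|\phi_{a,i}'\|_{L^2}\big).$$
Here $\|\phi_{a,i}'\|_{L^2}=\pi i$. Keeping exactly the pairs with a positive contribution, we obtain from (22)
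$$\log N_1(\varepsilon)\ge\sum_{a\ge2}\sum_{i\ge1}\big(v-c_5-\beta'a-\pi\pi'i\big)_+=(1+o(1))\,\frac{v^3}{6\,\beta'\pi\pi'}.$$
Letting $\gamma\uparrow1/2$ and $\pi'\downarrow\pi$ proves the second estimate in (19). □
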